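# A Sharp Dissimilarity Threshold for Locally Private Decentralized Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Chi analyzed locally private decentralized nonconvex optimization without bounded gradients. They assumed instead that every local gradient is within relative error $\kappa=1/12$ of the global one. We ask what utility any locally private protocol can reach under such an assumption, and find a threshold at $\kappa=1$.

With $n$ agents, dimension $d$ and privacy level $\epsilon$, the optimal squared gradient norm decays as $\exp(-\Theta(n\epsilon^2/d))$ for every $\kappa<1$. For every $\kappa>1$ and $d\gtrsim\log^2n$, it decays only as $(n\epsilon^2/d)^{-1}$, up to logarithms and an arbitrarily small loss in the exponent. The lower bound allows full interaction and unlimited local computation. It rests on a new objective for which a private protocol must reveal far more information than is needed to describe a stationary point.

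## 1 Introduction

Consider $n$ agents, each holding a dataset $\mathcal Z_i$ of $m$ records, who seek a stationary point of

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1m\sum_{z\in\mathcal Z_i}\ell(x;z),\qquad x\in\mathbb R^d. \tag{1}$$

Their messages must satisfy $(\epsilon,\delta)$-local differential privacy (LDP). Li and Chi [LC23] replaced the usual bounded gradient assumption by a variance bound $\sigma_g^2$ and the condition

$$\|\nabla f_i(x)-\nabla f(x)\|\le\kappa\|\nabla f(x)\|\quad\text{for all }i\text{ and }x, \tag{2}$$

with $\kappa=1/12$. The square of their gradient norm bound for PORTER-DP is of order

$$\rho^{-8/3}(1-\alpha)^{-16/3}L\Delta\,\phi_m+\sigma_g^2,\qquad \phi_m=\frac{\sqrt{d\log(1/\delta)}}{m\epsilon}.$$

Here $L$ is the smoothness, $\Delta$ the initial gap, $\rho$ the compression ratio and $\alpha$ the mixing rate. This bound does not improve with the number of agents. We determine how far it can be improved, and what role the constant $1/12$ plays.

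### 1.1 Our contributions

Write $\Lambda=n\epsilon^2/d$, and measure utility by the squared gradient norm.

1. For every $\kappa<1$, the optimal utility is exponentially small in $\Lambda$. One private bit per agent attains this.
2. Our main result is a lower bound of order $m^{-1}(\Lambda\log n)^{-1-\zeta}$ for every $\kappa>1$ and $\zeta>0$. A clipped gradient method nearly matches it. Ignoring logarithms and $\zeta$ in the second count, the number of agents needed for gradient norm $\nu$ jumps from $d\log(1/\nu)$ to $d/\nu^{2}$ as $\kappa$ crosses $1$.
3. For $\Lambda\le1$, the rate $\phi_m$ can be improved to $\phi_m/\sqrt n$ and essentially no further, even for identical agents. This part uses standard tools.

| Regime | $\kappa<1$ | $\kappa>1$ |
|---|---|---|
| $m^{-2}\le\Lambda\le1$ | $1/(m\sqrt\Lambda)$ | $1/(m\sqrt\Lambda)$ |
| $\Lambda\gg\log(2m)$ | $e^{-\Theta(\Lambda)}$ | $1/(m\Lambda)$ |

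*Table 1. Optimal utility when $L\Delta=\sigma_g^2=1$, a minimizer lies within distance $\sqrt m/L$ of the origin, and $d\gtrsim\log^2(mn)$. Logarithmic factors and $\zeta$ are omitted.*

### 1.2 Related works

**Clipping and compression.** Convergence with clipping or compression is studied in [KHS23, IGS24, ACS26]. Lower bounds for stationarity, such as [CDHS20, Tyu26], restrict how agents access their functions. Our agents know their functions in full.

**Private optimization.** The lower bounds in [ABG+23, LR23] come from mean estimation and use convex losses. In the central model, [ACCD22] obtains nearly exponential rates for convex interpolation problems with growth. To our knowledge, no superlogarithmic lower bound in $1/\nu$ on the number of agents was known under (2). Our gradient method adapts the private gradient differences of [ABG+23, MS23].

**Interactive local privacy.** Pointer chasing separates modes of interaction in [JMNR19]. Lemma 1 adapts the information bounds of [DR19] and the approximate-to-pure conversion of [BNS18].

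**Hidden paths.** Hiding a long descent path is a classical idea [Vav93, HY17], and [BDN19] applies it to communication complexity. The new elements here are a nearly optimal path length in small dimension, decoys that respect (2) for $\kappa$ arbitrarily close to $1$, and an information cost that adds up along the path.

### 1.3 Paper organization and notation

Section 2 fixes the model, Section 3 builds the hard instance, and Section 4 states the results. Section 5 concludes, and the appendices contain the proofs.

Norms are Euclidean. The letters $c,C$ denote positive constants that depend at most on $\kappa$ and $\zeta$. Throughout,

$$n\ge2,\qquad 0<\epsilon\le1,\qquad 0<\delta\le10^{-5}\epsilon^2/(mn).$$

## 2 Preliminaries

**Protocols.** Agents speak one at a time, for a bounded but arbitrary number of turns. The transcript so far, which includes any public coins, determines the next speaker. Each message is a random function of the speaker's dataset and the transcript. Private memory adds nothing, since it can be resampled given these two. The output $x_{\rm out}$ is a function of the final transcript $\Pi$.

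Lower bounds in this model apply to every graph and compressor. Upper bounds can be implemented on any connected graph by relaying messages.

**Definition 1 (LDP).** A protocol is $(\epsilon,\delta)$-LDP if $P(\Pi\in\mathcal A)\le e^\epsilon P'(\Pi\in\mathcal A)+\delta$ for every event $\mathcal A$, whenever $P,P'$ arise from data that differ in one record of one agent.

**Likelihood ratios.** All our lower bounds start from the following reduction.

**Lemma 1.** Let $\mathcal I$ be a finite set of inputs whose associated datasets pairwise differ in at most one record, and fix $z_0\in\mathcal I$. Any LDP protocol can be modified so that the following hold for all inputs $z_1,\dots,z_n\in\mathcal I$.

- (a) The transcript law changes by at most $1/(900m)$ in total variation.
- (b) The first $\tau$ messages have density $\prod_iq_i^\tau(z_i)$ with respect to the law $P_0$ under which everyone holds $z_0$. The factor $q_i^\tau(z)\in[e^{-3\epsilon},e^{3\epsilon}]$ depends only on $z$ and those messages. It changes only when $i$ speaks, and is a martingale when $i$ holds $z_0$.
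- (c) The KL divergence of the transcript law from $P_0$ is at most $400n\epsilon^2$.

Suppose the inputs are generated from a hidden variable $u$. Let $P_{\rm ind}$ draw $\Pi\sim P_0$ independently of $u$. By (c), convexity and data processing, every event $\mathcal A$ concerning $(u,\Pi)$ satisfies

$$P(\mathcal A)\log\frac1{P_{\rm ind}(\mathcal A)}\le400n\epsilon^2+1. \tag{3}$$

## 3 Proposed construction

### 3.1 A chain hidden among decoys

Fix a set $\mathcal K\subset\mathbb R^D$ of $2^D$ *keys* with norms at most $16$ and pairwise distances at least $8$. Such a set exists by a volume argument. Draw the true chain $u=(u_1,\dots,u_B)$ uniformly from $\mathcal K^B$.

For each agent $i$, put $c_i^1=u$ and draw independent uniform decoy chains $c_i^2,\dots,c_i^N$. Also draw independent bits $e_{i,t}$ with $P(e_{i,t}=0)=1/4$. The agent's input consists of:

- its bits and, for each $t$, the multiset $\{c_{i,t}^r\}_{r\le N}$;
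- for each $t>1$ with $e_{i,t}=1$, the multiset of links $\{(c_{i,t-1}^r,c_{i,t}^r)\}_{r\le N}$;
- the key $u_1$, if $e_{i,1}=1$.

An agent therefore loses track of the true chain at each erased link. Call the inputs *regular* if, at every position $t$, the true key and all $n(N-1)$ decoys are distinct and $\bar e_t:=\frac1n\sum_ie_{i,t}\ge\frac12$.

**Lemma 2 (Cost of the last key).** Let $n$ exceed a universal constant, $N\ge n^8$ and $D\ge5$. If a protocol satisfying Lemma 1(b,c) outputs $u_B$ with probability at least $1/2$, then

$$B=O\Big(\log n\cdot\Big(1+\frac{n\epsilon^2}{\log N}\Big)\Big).$$

### 3.2 From the chain to an objective

Giving each key its own coordinates would require dimension $BD$, and Lemma 2 would then say little. We reuse coordinates according to a tree.

**Slots.** Take $b\ge2$ complete $b$-ary trees with $h$ levels, numbered from $1$ at the leaves. A node on level $j$ has an address $(k_h,\dots,k_j)\in[b]^{h-j+1}$. Number the nodes $1,\dots,B$ in post-order, so that $b^h\le B\le2b^h$.

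There are $bh$ *slots* $s=(j,k)$. Each has a *bolt* $\theta_s\in\mathbb R$ and a key variable $y_s\in\mathbb R^D$. The node $(k_h,\dots,k_j)$ uses slot $(j,k_j)$. We write $\theta_t,y_t$ for the variables in the slot of node $t$, and $j(\cdot)$ for the level of a node or slot.

**The scan.** Let $\sigma$ label each bolt open or closed. Scan the levels downward from $h$, recording the index $k_j$ of the first open bolt. Stop at a level with no open bolt, or after level $1$.

On each level $j$ reached, the nodes $(k_h,\dots,k_{j+1},k)$ with $k\in[b]$ are *live*. The *target* is the node addressed by all the recorded indices. There is no target if level $h$ is entirely closed.

If the target is $t>1$, then

$$\text{node }t-1\text{ is live, its bolt is closed, and }j(t-1)\ge j(t)-1. \tag{4}$$

Indeed, if $t$ is not a leaf, then $t-1$ is its last child. If $t$ is a leaf, then $t-1=(k_h,\dots,k_{j+1},k_j-1)$, where $j$ is the lowest level with $k_j>1$.

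**Building blocks.** Let $a(\theta)$ equal $0$ for $\theta\le1$, equal $\sin^2(\pi(\theta-1)/2)$ on $[1,2]$, and equal $1$ for $\theta\ge2$. Define $w$ by $w(0)=0$ and $w'(\theta)=\max\{0,\min\{\theta,8-\theta\}\}$, so $0\le w\le16$. Put

$$\psi(y)=1-a(\|y\|),\qquad \Gamma(y)=w(\|y\|/10),$$

$$\Phi(\theta,y)=\tfrac12\operatorname{dist}(\theta,[0,3])^2+\tfrac12(\|y\|-20)_+^2.$$

For small $\xi,\mu>0$, define the *lock* and the *guide* of node $t$ by

$$K_{i,t}(y)=1-\sum_r\psi(y-c_{i,t}^r),$$

$$G_{i,t}=e_{i,t}\sum_r\psi\Big(\frac{y_{t-1}-c_{i,t-1}^r}{2}\Big)\Gamma(y_t-c_{i,t}^r)-\xi^2w(\theta_t+2).$$

For $t=1$, replace the sum in the guide by $\Gamma(y_1-u_1)$.

**The objective.** Let $A_j=(b/\mu)^j$. For a labeling $\sigma$ with target $t^*$, set

$$F_i^\sigma=\sum_sA_{j(s)}\Phi(\theta_s,y_s)+\sum_{t\text{ live}}A_{j(t)}w(\theta_t)\big(K_{i,t}(y_t)-\xi\big)+\mu A_{j(t^*)-1}G_{i,t^*}.$$

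Omit the last term if there is no target. Define $F_i=\mathbb E_\sigma F_i^\sigma$, where each bolt $s$ is closed independently with probability $a(\theta_s)$. The Euclidean variable is

$$x=\big(\sqrt{A_{j(s)}}\,\theta_s,\ \xi^{-1}\sqrt{A_{j(s)}}\,y_s\big)_s\in\mathbb R^{bh(D+1)}.$$

Write $F=\frac1n\sum_iF_i$ and $F_i=\Phi_{\rm all}+H_i$, where $\Phi_{\rm all}$ is the first sum in $F_i^\sigma$.

Informally, the guide reads one key and pulls the target toward the next, whose bolt can then close. Closing a bolt changes the locks on the lower levels, which frees their slots. At a wrong key, the global slope in the bolt is about $w'$, while an agent holding that key as a decoy sees $-\xi w'$. This relative error of $1+O(\xi)$ is why any $\kappa>1$ suffices.

**Lemma 3 (Geometry).** For every $\kappa>1$ there are $\xi,\mu\in(0,1)$, depending only on $\kappa$, such that the following hold for $n\ge1/\xi$ and regular inputs. Here $c,C$ may also depend on $b$.

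- (a) The functions $F_i$ satisfy (2).
- (b) $\|\nabla F(x)\|\ge c$ unless $\|y_B-u_B\|<2$.
- (c) $\Phi_{\rm all}$ and $H_i$ are $Ch^2$-smooth. The function $F$ has a minimizer $x^*$, and each of $F(0)-F(x^*)$, $\|x^*\|^2$ and $\sup\|\nabla H_i\|^2$ is at most $ChA_h$.

## 4 Theoretical guarantees

### 4.1 Assumptions

The first three assumptions are those of [LC23, Theorem 3], with a general $\kappa$. The fourth adds a radius.

**Assumption 1.** Every loss $\ell(\cdot;z)$ has an $L$-Lipschitz gradient.

**Assumption 2.** $\mathbb E_{z\sim\mathcal Z_i}\|\nabla\ell(x;z)-\nabla f_i(x)\|^2\le\sigma_g^2$ for all $i$ and $x$.

**Assumption 3.** Inequality (2) holds.

**Assumption 4.** The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$ and $f(0)-f(x^*)\le\Delta$.

Let $\mathcal E_\kappa$ be the infimum of the values $\nu^2$ for which some LDP protocol achieves $\|\nabla f(x_{\rm out})\|\le\nu$ with probability at least $0.9$ on every such instance. By Markov's inequality, lower bounds on $\mathcal E_\kappa$ also apply to the expected squared gradient norm, up to a constant. Put

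$$S=\min\{L\Delta,\ \sigma_g^2,\ L^2R^2/m\}.$$

### 4.2 Utility below the threshold

**Theorem 1.** For $0\le\kappa<1$,

$$\frac Sm\,e^{-C(1+\Lambda)}\le\mathcal E_\kappa\le900L^2R^2e^{-\Lambda/36}.$$

Below the threshold, all agents have the same stationary points. They can select the same one without communicating and share the privacy cost of announcing it. This protocol is not computationally efficient.

### 4.3 Utility above the threshold

**Theorem 2 (Main lower bound).** Fix $\kappa>1$ and $\zeta>0$. If $\Lambda\ge1$ and $d\ge C\log^2n$, then

$$\mathcal E_\kappa\ge\frac{cS}{m(\Lambda\log n)^{1+\zeta}}.$$

In the hard instance, the global minimizer is still an exact stationary point of every agent. The difficulty is that no agent can recognize it among its own decoys.

**Theorem 3 (Upper bounds).** Fix $\kappa\ge0$ and let $d\ge C\log(mn)$. Then

$$\mathcal E_\kappa\le C(L\Delta+\sigma_g^2)\frac{\phi_m}{\sqrt n}.$$

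If also $\Lambda\ge C\log(1/\delta)\log(2m)$, then

$$\mathcal E_\kappa\le\frac{CL\Delta\log(1/\delta)}{m\Lambda}.$$

When $S=L\Delta$, Theorems 2 and 3 agree up to logarithms and $\zeta$.

**Remark.** The threshold disappears with a trusted curator. Take a $\vartheta R$-net of the radius-$R$ ball, and apply the exponential mechanism [MT07] with score $\#\{i:\|\nabla f_i(x)\|\le L\vartheta R\}$. Some net point has score $n$. With probability $0.9$, the selected point therefore has score at least $n-\frac2\epsilon(d\log\frac3\vartheta+3)$.

If the deficit is at most $n/(2+2\kappa)$, then (2) gives $\|\nabla f\|\le L\vartheta R+\frac12\|\nabla f\|$. A curator thus achieves utility $CL^2R^2e^{-cn\epsilon/d}$ for every fixed $\kappa$.

### 4.4 Utility with few agents

**Theorem 4.** If $\Lambda\le1$, then for every $\kappa\ge0$,

$$\mathcal E_\kappa\ge cS\min\Big\{1,\frac1{m\sqrt\Lambda}\Big\}.$$

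Since $\phi_m/\sqrt n=\sqrt{\log(1/\delta)}/(m\sqrt\Lambda)$, this matches Theorem 3 up to $\sqrt{\log(1/\delta)}$ in the setting of Table 1.

## 5 Conclusions

For optimal private utility, the constant $1/12$ can be replaced by any number below $1$. Any number above $1$ turns exponential decay into polynomial decay, and clipped gradient methods are then nearly optimal among all protocols.

We do not settle the critical case $\kappa=1$, or whether the exponential rate can be attained efficiently. The bounds also leave a gap when $\sigma_g^2$ or $L^2R^2/m$ is much smaller than $L\Delta$.

## Appendix A. Proof of Lemma 1

Consider agent $i$ with input $z$, and write $p(\cdot|z)$ for its message density at the current turn. Let $Z$ be the product of the ratios $p(\cdot|z)/p(\cdot|z_0)$ over its messages so far. An *exit* is a message that first takes $Z$ outside $[e^{-2\epsilon},e^{2\epsilon}]$.

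Fix the other inputs, and let $P,P'$ be the original laws when $i$ holds $z,z_0$. The event $U$ of an upward exit satisfies

$$P(U)\le e^\epsilon P'(U)+\delta\le e^{-\epsilon}P(U)+\delta.$$

Hence $P'(U)\le P(U)\le2\delta/\epsilon$. Downward exits are symmetric, so an exit has probability at most $4\delta/\epsilon$ under either law.

At each turn, let $\beta,\beta_0$ be the probabilities of exiting under $p(\cdot|z)$ and $p(\cdot|z_0)$. Modify the agent as follows.

- If it has exited, or the running sum of $\beta+\beta_0$ including this turn exceeds $\epsilon/2$, it uses $p(\cdot|z_0)$ from now on.
- Otherwise it uses density $p(\cdot|z_0)$ on exit messages and $\frac{1-\beta_0}{1-\beta}p(\cdot|z)$ on the others.

The product of the correction factors lies in $[e^{-\epsilon},e^\epsilon]$. So the modified likelihood ratio $q_i^\tau(z)$ lies in $[e^{-3\epsilon},e^{3\epsilon}]$, which gives (b).

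In the second case, the message law changes by at most $\beta+\beta_0$ in total variation. Under $P$, the expected sum of $\beta+\beta_0$ up to the exit is at most

$$P(\text{exit})+e^{2\epsilon}P'(\text{exit})\le34\delta/\epsilon.$$

This sum exceeds $\epsilon/2$ with probability at most $68\delta/\epsilon^2$. Coupling the two protocols until they first differ bounds their distance by $102n\delta/\epsilon^2$, which gives (a).

The divergence in (c) equals $\sum_i\mathbb E\log q_i(z_i)$ at the final time. Its $i$th term is the divergence caused by replacing $z_i$ alone with $z_0$. That is at most the corresponding $\chi^2$ divergence, which is at most $(e^{3\epsilon}-1)^2\le400\epsilon^2$. ∎

## Appendix B. Proof of Theorem 1

**Upper bound.** Let $\vartheta=30e^{-\Lambda/72}$. If $\vartheta>1$, output $0$. Otherwise fix a $\vartheta R$-net of the radius-$R$ ball with at most $(3/\vartheta)^d$ points. Assign each point a public uniform codeword in $\{\pm1\}^n$.

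By (2), $(1-\kappa)\|\nabla f\|\le\|\nabla f_i\|\le(1+\kappa)\|\nabla f\|$. All agents therefore have the same nonempty compact set of stationary points in the ball. Each takes its lexicographically smallest element and rounds it to the net by a common rule. On data for which the set is empty, the agent uses a default point.

Agent $i$ sends bit $i$ of the codeword, flipped with probability $1/(1+e^\epsilon)$. This is $\epsilon$-LDP. Output the net point whose codeword has the largest inner product with the received word.

The correct codeword has expected inner product $n\tanh(\epsilon/2)\ge n\epsilon/3$, and every other codeword has mean zero. Hoeffding's inequality at threshold $n\epsilon/6$ bounds the failure probability by $(3/\vartheta)^de^{-n\epsilon^2/72}=10^{-d}$. On success, $\|\nabla f(x_{\rm out})\|\le L\vartheta R$.

**Lower bound.** Let $R_0=\sqrt{mS}/L$ and $\vartheta<1/2$. Draw $u$ uniformly from a $2\vartheta R_0$-separated subset of the radius-$R_0$ ball of size at least $(2\vartheta)^{-d}$.

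Give every agent $m-1$ zero losses and one Huber loss centered at $u$, with gradient norm $L\min\{\|x-u\|,R_0\}$. Assumptions 1–4 hold with $\kappa=0$.

An output with $\|\nabla f\|^2<\vartheta^2S/m$ determines $u$. If a protocol achieves this with probability $0.9$, then Lemma 1 and (3) give

$$0.89\,d\log\frac1{2\vartheta}\le400n\epsilon^2+1.$$

Thus $\vartheta\ge e^{-C(1+\Lambda)}$. ∎

## Appendix C. Proof of Theorem 2

We prove Lemmas 2 and 3, and then combine them.

### C.1 Cost of the last key

Let $\eta=e^{-3}/40$, and choose an integer $M=O(\log n)$ with $ne^3(3/4)^M\le\eta$. Take $J=\lfloor(B-1)/M\rfloor$ consecutive blocks of $M$ positions. Fix one block $(k,k']$, and note that $k'<B$.

Let $z$ denote a generic agent input, and let $I(z)$ indicate that it has a zero bit in this block. With the transcript held fixed, define

$$X_i^\tau(u)=\mathbb E[q_i^\tau(z)I(z)\mid u]-\mathbb E[q_i^\tau(z)I(z)\mid u_{\le k'}].$$

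Say that the transcript *exposes* $u_{\le k'}$ if, for some $\tau$,

$$\sum_i\mathbb E_{u_{>k'}}|X_i^\tau(u)|>\eta.$$

Here and in (5), the keys being averaged are uniform.

**Step 1: few values of the block are exposed.** For any fixed transcript and $u_{\le k}$, we claim

$$\mathbb E_{u_{>k}}X_i^\tau(u)^2\le e^6/N. \tag{5}$$

Condition on a bit pattern with $e_t=0$ for some $t\in(k,k']$, and on $u_{<t}$. Because link $t$ is erased, the input depends on the $N$ suffixes $(c_t^r,\dots,c_B^r)$ only through their multiset. These suffixes are independent and identically distributed, and one of them is $u_{\ge t}$.

The centered conditional expectations of $q_i^\tau(z)$ given each single suffix are projections onto mutually orthogonal subspaces. By symmetry they have equal norms. Each therefore has variance at most $e^6/N$.

Centering at the conditional mean given $u_{\le k'}$, instead of $u_{<t}$, can only decrease the mean squared error. Averaging over $u_{k+1},\dots,u_{t-1}$, and over bit patterns with Jensen's inequality, proves (5).

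Let $\beta(\Pi,u_{\le k})$ be the fraction of block values $v$ for which $\Pi$ exposes $(u_{\le k},v)$. Fix $u$ and all inputs, and let $u'$ be a fresh uniform extension of $u_{\le k}$. Then

$$\beta\le\eta^{-1}\sum_i\mathbb E_{u'}\max_\tau|X_i^\tau(u')|.$$

To bound the expectation of the $i$th term, replace agent $i$'s input by $z_0$, at the cost of a factor $e^3$. Now $X_i^\tau(u')$ is a martingale for each $u'$. Doob's $L^2$ inequality and (5) give $\mathbb E\beta\le2e^6n/(\eta\sqrt N)$. Since $N\ge n^8$,

$$P(\beta>N^{-1/4})=O(1/n). \tag{6}$$

**Step 2: the true value is exposed with constant probability.** Let $Q$ be the experiment in which $u$ is uniform, but the inputs are drawn independently from their conditional law given $u_{\le k'}$ only. Under $Q$, the keys $u_{>k'}$ are independent of $(\Pi,u_{\le k'})$.

The likelihood ratio of $P$ to $Q$ at time $\tau$ is $\prod_iY_i^\tau$, where

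$$Y_i^\tau=\frac{\mathbb E[q_i^\tau(z)\mid u]}{\mathbb E[q_i^\tau(z)\mid u_{\le k'}]}\ge e^{-6}.$$

At any time before exposure,

$$\mathbb E_{u_{>k'}}\sum_i|Y_i^\tau-1|\le e^3\big(\eta+ne^3(3/4)^M\big)\le\frac1{20}. \tag{7}$$

Every subproduct of the $Y_i^\tau$ is at least $1-\sum_i|Y_i^\tau-1|$. Under $Q$, the output equals $u_B$ with probability at most $2^{-D}$. Restricting to transcripts without exposure gives

$$\tfrac12\ge P(\text{wrong output})\ge Q(\text{no exposure})-2^{-D}-\tfrac1{20}.$$

So $Q(\text{exposure})\ge0.4$.

The first exposure time is a stopping time that does not depend on $u_{>k'}$. It is positive, since $X_i^0=0$. At that time only the speaker's factor has changed, and this factor is at least $e^{-6}$. Applying (7) to the other factors gives

$$P(\text{exposure})\ge e^{-6}\cdot0.95\cdot0.4\ge e^{-7}.$$

**Step 3: the costs add.** Say that a block *counts* if its true value is exposed and $\beta\le N^{-1/4}$. By Step 2 and (6), each block counts with probability at least $2c_0$, where $c_0=e^{-8}/2$. The event $\mathcal A$ that at least $c_0J$ blocks count thus has $P(\mathcal A)\ge c_0$.

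Now fix a transcript and draw $u$ uniformly, block by block. Whether a block counts is determined once it has been drawn. Given the earlier blocks, it counts with probability at most $N^{-1/4}$. Hence

$$P_{\rm ind}(\mathcal A)\le2^JN^{-c_0J/4}.$$

Inequality (3) yields $J\log N=O(n\epsilon^2+1)$. Since $B\le M(J+1)$, Lemma 2 follows. ∎

### C.2 Geometry of one slot

Fix a node and drop its index, so that $u$ now denotes its true key. For $g\in[0,1]$, put

$$U_i=\Phi(\theta,y)+w(\theta)(K_i(y)-\xi)+g\big[e_i\Gamma(y-u)-\xi^2w(\theta+2)\big].$$

Let $U$ and $K$ be the averages over agents, and let $\mathsf D=(\partial_\theta,\xi\nabla_y)$. On level $j$, the Euclidean gradient of $A_jU_i$ is $\sqrt{A_j}\,\mathsf DU_i$. In C.2 and C.3, $O(\cdot)$ hides only universal constants.

**Lemma 4.** For sufficiently small $\xi$, $n\ge1/\xi$ and regular inputs, there is $c_\xi>0$, depending only on $\xi$, such that:

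- (i) $\|\mathsf DU_i-\mathsf DU\|\le(1+O(\xi))\|\mathsf DU\|$.
- (ii) If $\theta\le1$, then $\|\mathsf DU\|\ge c_\xi g$.
- (iii) If $g=0$, then $\|\mathsf DU\|\ge c_\xi$ when $1\le\theta\le2$, and also when $\theta\ge1$ and $\|y-u\|\ge2$.

*Proof.* First suppose that $y$ is at distance at least $2$ from every decoy. Then every lock agrees with $a(\|y-u\|)$ in value and gradient, so

$$\mathsf DU_i-\mathsf DU=(0,\ \xi g(e_i-\bar e)\nabla\Gamma),\qquad \nabla_yU=\nabla_y\Phi+w\nabla K+g\bar e\nabla\Gamma.$$

The last two summands are nonnegative multiples of $y-u$. The first is a nonnegative multiple of $y$ and vanishes for $\|y\|\le20$. All three therefore have pairwise nonnegative inner products, and $\|\nabla_yU\|$ dominates each of their norms. Since $|e_i-\bar e|\le\bar e$, claim (i) follows.

For (ii), there are three ranges.

- If $\|y-u\|>40$, then $\|\nabla_y\Phi\|\ge4$.
- If $1\le\|y-u\|\le40$, then $\|\nabla\Gamma\|\ge1/100$.
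- If $\|y-u\|<1$, then $\partial_\theta U=\partial_\theta\Phi-\xi w'(\theta)-g\xi^2w'(\theta+2)$. All terms are nonpositive. The first is at most $-1$ for $\theta\le-1$, and the last is at most $-g\xi^2$ for $|\theta|\le1$.

Next suppose that $y$ is within distance $2$ of a decoy. Then $\|y\|\le18$, $6\le\|y-u\|\le34$, and $|K-1|\le1/n\le\xi$. Set

$$v=(v_1,v_2)=\big(\partial_\theta\Phi+w'(\theta),\ \xi g\bar e\nabla\Gamma\big).$$

For all $\theta$ we have $w'(\theta)\le|v_1|$ and $w(\theta)\le16|v_1|$. Also $\|v_2\|\ge0.03\,\xi g$. Consequently,

$$\mathsf DU-v=\big(w'(\theta)(K-1-\xi)-g\xi^2w'(\theta+2),\ \xi w\nabla K\big)$$

has norm $O(\xi)\|v\|$. Moreover,

$$\mathsf DU_i-\mathsf DU=\big(w'(\theta)(K_i-K),\ \xi g(e_i-\bar e)\nabla\Gamma\big)+\big(0,\ \xi w\nabla(K_i-K)\big)$$

has norm at most $(1+O(\xi))\|v\|$. This proves (i) and (ii).

For (iii), suppose first that $\theta\ge1$ and $\|y-u\|\ge2$. Then $K-\xi\ge1/2$, so $\partial_\theta U\ge\partial_\theta\Phi+w'/2\ge1/2$.

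If $1\le\theta\le2$, then $|\partial_\theta U|\ge|K-\xi|$. This suffices unless $K\in[\xi/2,3\xi/2]$. In that case $\|y-u\|<2$, and $\|\nabla_yU\|=\pi w(\theta)\sqrt{K(1-K)}$ is bounded below in terms of $\xi$. ∎

### C.3 Geometry of the objective

**Parts (a) and (b) of Lemma 3.** At each point we find a decomposition $\nabla F_i=\mathbf g_i+\mathbf r_i$ with two properties.

- Each slot block of $\mathbf g_i$ either has the form $\sqrt{A_j}\,\mathsf DU_i$ or is independent of $i$.
- $\|\mathbf r_i\|\le\xi\|\mathbf g\|$, where $\mathbf g=\frac1n\sum_i\mathbf g_i$.

Lemma 4(i) then gives

$$\|\nabla F_i-\nabla F\|\le(1+O(\xi))\|\mathbf g\|,\qquad \|\nabla F\|\ge(1-\xi)\|\mathbf g\|.$$

This proves (a) for small $\xi$. For (b), it suffices to bound $\|\mathbf g\|$ below.

Call a bolt *moving* if $1<\theta_s<2$. The gradient of $F_i$ is $\mathbb E_\sigma\nabla F_i^\sigma$ plus the terms obtained by differentiating the probabilities $a(\theta_s)$. Only moving bolts contribute such terms.

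Flipping a label on level $j$ changes only lock terms below level $j$ and guide terms with targets on levels at most $j+1$. It therefore changes $F_i^\sigma$ by $O(bA_{j-1}+\mu A_j)=O(\mu A_j)$. So a moving bolt on level $j$ contributes $O(\mu\sqrt{A_j})$ to its own Euclidean coordinate.

*Case 1: the scan reaches a level with a moving bolt.* Let $j$ be the first such level, and let $k\ge1$ be its number of moving bolts. The scan above it is deterministic.

Take $\mathbf g_i$ to be the gradient of $\Phi_{\rm all}$ and the live lock terms on levels at least $j$. Lemma 4(iii) gives $\|\mathbf g\|\ge c_\xi\sqrt{kA_j}$. The remainder has three sources.

- The lower locks contribute $O(\sqrt{bA_{j-1}})=O(\sqrt{\mu A_j})$.
- The guide contributes $O(\mu\sqrt{A_j})$, by (4) and because its target is on a level at most $j+1$.
- Differentiating the probabilities contributes $O(\mu\sqrt{kA_j+bA_{j-1}})$.

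Thus $\|\mathbf r_i\|=O(\sqrt{\mu kA_j})$. This is at most $\xi\|\mathbf g\|$ once $\mu$ is small in terms of $\xi$ alone.

In the remaining cases the whole scan is deterministic, and $\nabla F_i=\nabla F_i^\sigma$.

*Case 2: the target is $t>1$ and $\|y_{t-1}-u_{t-1}\|\ge2$.* Let $\mathbf r_i$ be the gradient of the guide term, which has norm $O(\mu\sqrt{A_{j(t)-1}})$. By (4) and Lemma 4(iii), the slot of $t-1$ gives $\|\mathbf g\|\ge c_\xi\sqrt{A_{j(t)-1}}$.

*Case 3: the target is $t$, and either $t=1$ or $\|y_{t-1}-u_{t-1}\|<2$.* Locally, only the true link contributes to the guide. The target slot has the form in Lemma 4 with $g=\mu^2/b$. Take $\mathbf r_i=0$. The target's bolt is open, so Lemma 4(ii) gives $\|\mathbf g\|\ge c_\xi\mu^2/b$.

*Case 4: there is no target.* Take $\mathbf r_i=0$. Node $B$ is live and its bolt is closed. Lemma 4(iii) gives $\|\mathbf g\|\ge c_\xi$ unless $\|y_B-u_B\|<2$.

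**Part (c).** Write $H_i=\sum_{j=0}^hA_jH_{i,j}$, grouping the locks on level $j$ with the guides whose targets are on level $j+1$. The function $H_{i,j}$ depends only on slots at levels at least $j$.

In each lock or guide, the summands indexed by $r$ have supports with disjoint interiors. The expectation over $\sigma$ is multilinear in the $a(\theta_s)$. Hence, in the variables $(\theta,y)$, the value of $H_{i,j}$ and each block of its gradient and almost-everywhere Hessian are $O(b)$.

There are $2bh$ blocks of variables, and those involved have Euclidean scale at least $\sqrt{A_j}$. Summing over $j$ gives smoothness $O(b^2h^2)$, together with

$$|H_i|=O(bA_h),\qquad \|\nabla H_i\|^2=O(b^3hA_h).$$

Finally, $\Phi_{\rm all}$ is nonnegative, $1$-smooth, zero at the origin, and at least $c\|x\|^2-CA_h$. The remaining claims follow. ∎

### C.4 Choice of parameters

Choose $b$ with $1/\mu\le b^{\zeta/2}$. Let $h$ be the least positive integer with

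$$b^h>C_1h\Lambda\log n,$$

where $C_1$ is a large constant. Then $h\le C\log(2\Lambda\log n)\le C\log n$, and

$$h^5A_h\le C(\Lambda\log n)^{1+\zeta}. \tag{8}$$

Set $D=\lfloor d/(bh)\rfloor-1$ and $N=\lceil2^{D/4}\rceil$, and ignore any unused coordinates.

We have $n\ge d\ge C\log^2n$. Taking this constant large makes $n$ large and ensures $B\le n^2$, $D\ge50\log_2n$ and $D\ge d/(2bh)$. In particular $N\ge n^8$. The inputs fail to be regular with probability at most

$$B\big((nN)^22^{-D}+e^{-n/8}\big)\le0.01.$$

If an agent's own keys collide at some position, set its $H_i$ to zero.

By Lemma 3(c), choose $1\le L_0\le Ch^2$ that bounds the sum of the two smoothness constants. Choose $Y\le ChA_h$ that bounds the other three quantities there. Put $\lambda^2=mS/(L^2Y)$.

Give agent $i$ one loss

$$\frac{L\lambda^2}{mL_0}(\Phi_{\rm all}+mH_i)(x/\lambda)$$

and $m-1$ copies of $\frac{L\lambda^2}{mL_0}\Phi_{\rm all}(x/\lambda)$. All possible datasets differ in at most one record, and every loss is $L$-smooth.

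For regular inputs, (2) holds by Lemma 3(a). The variance is at most $S/L_0^2$, the initial gap is at most $S/(LL_0)$, and a minimizer has squared norm at most $mS/L^2$. So Assumptions 1–4 hold.

By Lemma 3(b), an output with

$$\|\nabla f(x_{\rm out})\|^2<\frac{cS}{mL_0^2Y} \tag{9}$$

identifies $u_B$ as the key nearest to $y_B$. Suppose a protocol guarantees (9) with probability $0.9$. Its modification from Lemma 1 then finds $u_B$ with probability greater than $1/2$.

Lemma 2 gives $B=O(bh\Lambda\log n)$, with a universal constant. This contradicts $B\ge b^h$ when $C_1$ is large. Combining (8) and (9) proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3

Put

$$\varrho=\frac{\epsilon^2}{9\log(1/\delta)},\qquad W=\frac{n\varrho}d,\qquad \chi=\frac1{m\sqrt W}=\frac{3\phi_m}{\sqrt n}.$$

### D.1 The protocol

Start at $x=0$. Maintain a gradient estimate $v$, an error level $E$, and the number $k$ of steps since the last refresh or the start. Given parameters $\nu,T,Q$, let $\bar E=E+4\nu\chi\sqrt{kT}$ and repeat the following.

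1. **Step.** If $\|v\|\ge4\max\{\bar E,\nu\}$, move $x$ by $-(\nu/L)v/\|v\|$. Each agent projects its per-record gradient differences onto the radius-$\nu$ ball. It releases their mean with Gaussian noise of coordinate variance $4\nu^2T/(m^2\varrho)$. Add the average release to $v$.
2. **Stop.** Otherwise, if $\bar E\le8\nu$, output $x$.
3. **Refresh.** Otherwise let $\lambda=5(1+\kappa)\bar E$. Each agent projects $\nabla f_i(x)$ onto the radius-$\lambda$ ball and releases it with noise variance $4\lambda^2Q/\varrho$. Replace $v$ by the average release, set $E=\bar E/4$, and reset $k$.

Abort rather than exceed $T$ steps or $Q$ refreshes.

Each type of query costs at most $\varrho/2$ in zero-concentrated privacy [BS16], and these costs add under adaptive interleaving [FZ21]. The protocol is therefore $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-LDP, hence $(\epsilon,\delta)$-LDP.

### D.2 Utility

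A standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. Draw the standardized noises in advance. Our choices below have $T,Q\le mn$, so with probability at least $0.95$:

- every sum of $k$ consecutive averaged step noises has norm at most $4\nu\chi\sqrt{kT}$;
- every averaged refresh noise has norm at most $4\lambda\sqrt{Q/W}$.

Work on this event, and take $Q=\lfloor W/(80(1+\kappa))^2\rfloor$. By induction, the invariant $\|v-\nabla f(x)\|\le\bar E$ is preserved, and no projection in steps 1 or 3 changes its argument. Each step decreases $f$ by at least $2\nu^2/L$. At a stop, $\|\nabla f(x)\|\le40\nu$.

**Second bound.** Take $T=\lfloor\sqrt Q/(8\chi)\rfloor$ and $\nu^2=L\Delta/T$. Initialize $v=0$ and $E=\sqrt{2L\Delta}$, which satisfies the invariant. There are at most $T/2$ steps.

We always have $E\ge\nu$. A refresh after $k$ steps multiplies $E$ by at most

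$$\tfrac14\big(1+4\chi\sqrt{kT}\big)\le\tfrac12e^{16\chi^2kT}.$$

After $Q'$ refreshes, it follows that $1\le\sqrt{2T}\,2^{-Q'}e^{Q/4}$. Since $W\ge C\log(2m)$, we have $\log_2(2T)\le Q$, and so $Q'<Q$.

The protocol thus stops without aborting. As $T\ge cmW$, its utility is at most $CL\Delta/(mW)$.

**First bound.** If $\chi>1$, output $0$. Otherwise set

$$G^2=\sigma_g^2+2(1+\kappa)^2L\Delta,\qquad T=\lfloor1/\chi\rfloor,\qquad \nu=5G\sqrt\chi.$$

Spend the refresh budget on one initial query instead. Each agent projects its per-record gradients at $0$ onto the ball of radius $\lambda=G/\sqrt\chi$. It releases their mean with noise variance $4\lambda^2/(m^2\varrho)$.

Since $G^2$ bounds the local second moments at $0$, the bias is at most $G^2/\lambda$. With probability at least $0.95$, the averaged noise is at most $4\lambda\chi$. So the invariant starts with $E=\nu$.

Then $\bar E\le5\nu$ throughout, and no refresh is needed. There are at most $L\Delta/(2\nu^2)<T$ steps, and the utility is at most $CG^2\chi$. ∎

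## Appendix E. Proof of Theorem 4

We use the fingerprinting argument of [BUV14, DSS+15]. Let $k=\min\{m,\lfloor1/(1000\sqrt\Lambda)\rfloor\}$. If $k=0$, the lower bound in Theorem 1 suffices.

Otherwise draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw independent $z_1,\dots,z_k\in\{\pm1\}^d$ with independent coordinates and mean $p$. Let $\bar z$ be their average, and put $G=\sqrt{mS/k}$.

All agents receive the same data. Every loss contains the term $\frac{Lk}{2m}\|x\|^2$, and loss $l\le k$ also contains $-G\langle z_l,x\rangle/\sqrt d$. Assumptions 1–4 hold with $\kappa=0$.

Suppose the utility is at most $kS/(100m)$. Let $\hat p$ be the projection of $L\sqrt d\,x_{\rm out}/G$ onto $[-1,1]^d$. Then $\|\hat p-\bar z\|\le\sqrt d/10$ with probability $0.9$, so

$$\mathbb E\langle\hat p,p\rangle\ge\frac d3-\frac d{10}-\frac d5=\frac d{30}.$$

In each coordinate $j$,

$$\mathbb E\Big[\hat p_j\sum_l(z_{l,j}-p_j)\,\Big|\,p\Big]=(1-p_j^2)\,\partial_{p_j}\mathbb E[\hat p_j\mid p].$$

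Integration by parts gives

$$\sum_l\mathbb E\langle\hat p,z_l-p\rangle=2\,\mathbb E\langle\hat p,p\rangle\ge\frac d{15}. \tag{10}$$

For each $l$, condition on $p$ and the other records, and apply Lemma 1 to the possible values of $z_l$. Under $P_{\rm ind}$, the score $\langle\hat p,z_l-p\rangle$ is centered and sub-Gaussian with variance proxy $d$.

By Lemma 1(c) and the Donsker–Varadhan inequality, its mean under the modified protocol is at most $\sqrt{800dn\epsilon^2}$. Returning to the original protocol adds at most $4d/(900m)$.

The left side of (10) is therefore at most $29kd\sqrt\Lambda+d/200<d/15$, a contradiction. ∎
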